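# Which Offer Sets Identify a Tree Logit Model?

Claude

*Autonomous unpublished manuscript*

We characterize the families of offer sets that jointly identify the mean utilities and nest dissimilarity parameters of a tree logit model with a given tree. The parameters consistent with the choice probabilities form a convex set. For almost every true parameter, its dimension is given by a combinatorial formula that can be evaluated in polynomial time. The formula also determines which dissimilarity parameters and which demand predictions are identified. On any tree, three offer sets suffice to identify almost every parameter. Identifying *every* parameter is harder: testing a given family is coNP-hard, and the worst tree with $n$ products needs $(1+o(1))\log n/\log\log n$ offer sets.

*Key words*: tree logit, choice modeling, identifiability, assortment experiments

## 1. Introduction

The tree logit model of McFadden (1981) describes a customer who narrows down a product taxonomy one level at a time. A shopper may choose juice over soda, then orange over apple, and finally a brand. Each product has a mean utility. Each category, or nest, has a dissimilarity parameter, which governs where demand goes when one of its products is missing. A firm whose products and prices are fixed learns about this substitution by varying the offer set.

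Jagabathula, Rusmevichientong, Venkataraman, and Zhao (2022) fit such models on trees with tens of thousands of nodes, under two identification conditions. The first, strong connectivity of a comparison graph, makes the estimated utilities unique once the dissimilarity parameters are fixed. The second, that some offer set meets two children of each nest, makes the likelihood vary with that nest's parameter.

Both conditions hold the remaining parameters fixed. Neither prevents a change in one parameter from being cancelled by changes in the others, and this happens already with six products (Example 2.1). We therefore ask which offer sets identify all the parameters together, and how many are needed.

### 1.1 Contributions

The answers depend on whether a null set of exceptional parameters is allowed.

| | Almost every parameter | Every parameter |
|---|---|---|
| Testing a given family | polynomial time | coNP-hard |
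| Offer sets needed for the worst tree with $n\ge4$ products | $3$ | $(1+o(1))\dfrac{\log n}{\log\log n}$ |

**An exact condition.** We associate an edge-colored graph with any tree and any family of offer sets. Almost every parameter is identified if and only if this graph satisfies one inequality for each partition of the non-leaf nodes (Theorem 3.2). The largest violation is the dimension of the unidentified directions. No efficient test for identification at every parameter exists unless P = NP (Theorem 3.4).

**Three offer sets.** For each tree, we find the fewest offer sets that identify almost every parameter. The number is at most three, whatever the depth or the number of nests (Theorem 4.2).

**The cost of removing the exceptions.** We construct families that identify every parameter, and prove a lower bound with the same leading constant (Theorem 4.3).

### 1.2 Literature Review

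For the multinomial logit (MNL) model, identification reduces to connectivity (Hunter 2004). Theorems 3.2 and 3.3 of Jagabathula et al. (2022), described above, are the results closest to ours. Global optimization of the nested logit likelihood (Pham and Mai 2026) is a separate matter, since it cannot distinguish parameters with the same choice probabilities.

Other work concerns the nesting structure. Kovach and Tserenjigmid (2022) characterize nested logit axiomatically, and Benson et al. (2016) recover the nests from $O(n^2)$ small offer sets. Yu et al. (2026) recover an unknown partition into nests from $O(\log n)$ offer sets under a general position assumption, prove this order optimal, and discuss deeper nesting. Like theirs, our designs compare each offer set with the full assortment. We take the tree as given, treat arbitrary families, and also remove general position.

Our characterization uses three known ideas. The first is the linear inversion of nested logit shares (Berry 1994, Verboven 1996). The second is the formula of Lovász (1977) for subspaces cut by a generic hyperplane; see Lovász and Yemini (1982) and Raz and Wigderson (2019), and Whiteley (1989) for closely related counts in geometry. The third is the algebraic independence of logarithms (Ostrowski 1946). It lets us treat the model's inclusive values as generic, although they can far outnumber the parameters. We prove the forms of all three that we need.

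### 1.3 Organization and Notation

Section 2 formulates the problem, Section 3 studies a given family of offer sets, and Section 4 constructs small families. Longer proofs are in the appendices. Logarithms are natural, and "almost every" refers to Lebesgue measure.

## 2. Overview and Problem Formulation

### 2.1 The Tree Logit Model

The products $\mathcal N=\{1,\dots,n\}$, $n\ge2$, are the leaves of a rooted tree $\mathsf T$. One of them may be the no-purchase option. Let $\mathcal J$ be the set of non-leaf nodes, each of which has at least two children. A *nest* is a node of $\mathcal J$ other than the root. We write $\mathsf T_j$ for the subtree at $j$, $\mathcal N_j$ for its products, and $\mathsf{pa}(j)$ for the parent of $j$.

We use the parameter domain of Jagabathula et al. (2022):
$$\Theta=\{\theta=(\boldsymbol\mu,\boldsymbol\lambda):\ \mu_1=0,\ \lambda_{\mathsf{root}}=1,\ 0<\lambda_j\le\lambda_{\mathsf{pa}(j)}\text{ for each nest }j\}.$$
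A parameter is *interior* if all these inequalities are strict.

For $A\subseteq\mathcal N$ with $|A|\ge2$, let $j(A)$ be the lowest common ancestor of $A$. The *parts* of $A$ are the nonempty sets $A\cap\mathcal N_k$ with $k$ a child of $j(A)$. Define weights, or inclusive values, by
$$W(\{\ell\})=\mu_\ell,\qquad W(A)=\lambda_{j(A)}\log\sum_{B\text{ a part of }A}e^{W(B)/\lambda_{j(A)}}.\tag{1}$$
Thus $W(S\cap\mathcal N_j)$ is the usual weight of node $j$ under the offer set $S$. By induction on the tree, $W$ is strictly increasing under inclusion.

A customer offered $S$ starts at $A=S$ and repeatedly moves from $A$ to a part $B$ with probability
$$\psi(A,B)=e^{(W(B)-W(A))/\lambda_{j(A)}}.\tag{2}$$
She stops at a single product, which she chooses.

### 2.2 The Identification Problem

Let $\mathcal F$ be a family of nonempty offer sets. The *identified set* $I(\theta)$ consists of the $\theta'\in\Theta$ that have the same choice probabilities as $\theta$ on every $S\in\mathcal F$. We say that $\mathcal F$ *identifies* $\theta$ if $I(\theta)=\{\theta\}$. For any transactions recorded on $\mathcal F$, the likelihood is constant on $I(\theta)$.

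**Example 2.1 (Separate Conditions Do Not Suffice)** Take two nests $\{1,2,3\}$ and $\{4,5,6\}$ with dissimilarity parameters $\lambda$ and $\lambda'$. Offer $\mathcal N$ and $\{1,2,4,5\}$. Once every product has been bought from $\mathcal N$, both conditions of Jagabathula et al. hold. There are also eight free choice frequencies for only seven parameters.

Let $q$ and $q'$ be the within-nest shares of $\{1,2\}$ and $\{4,5\}$ under $\mathcal N$. Withdrawing products 3 and 6 changes the log-odds between the nests by $\lambda\log q-\lambda'\log q'$. Any other pair of dissimilarity parameters with the same value of this expression fits both offer sets, once the utilities are chosen to match the shares under $\mathcal N$. Yet these models disagree about the effect of withdrawing product 3 alone.

## 3. Conditions for Joint Identifiability

The comparison graph has one vertex per product. Joint identification requires a vertex for each intermediate set that a customer can reach.

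**Definition 3.1 (Trace Graph)** *The vertex set $V$ consists of all singletons and all nonempty sets $S\cap\mathcal N_k$, for $S\in\mathcal F$ and $k\in\mathsf T$. Equal sets give the same vertex. Each $A\in V$ with $|A|\ge2$ is joined to each of its parts by an edge of color $j(A)$.*

For $P\subseteq\mathcal J$, let $\operatorname{rk}(P)$ be the number of edges in a spanning forest of the edges with colors in $P$. The *deficiency* of a partition $\mathcal P$ of $\mathcal J$ is
$$d(\mathcal P)=|V|-2-\sum_{P\in\mathcal P}\big(\operatorname{rk}(P)-1\big).$$
Let $d^*(\mathcal F)=\max_{\mathcal P}d(\mathcal P)$. The next theorem, proved in Appendix A, is our main characterization.

**Theorem 3.2 (Identifying All Parameters Jointly)** *The set $I(\theta)$ is convex, and it has dimension at least $d^*(\mathcal F)$ for every interior $\theta$. There is a unique coarsest partition $\mathcal P^*$ of maximum deficiency. For almost every $\theta\in\Theta$:*

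*(a) $\dim I(\theta)=d^*(\mathcal F)$. In particular, $\mathcal F$ identifies $\theta$ if and only if*
$$\sum_{P\in\mathcal P}\big(\operatorname{rk}(P)-1\big)\ \ge\ |V|-2\qquad\text{for every partition }\mathcal P\text{ of }\mathcal J.\tag{3}$$

*(b) The ratio $\lambda_j/\lambda_k$ is constant on $I(\theta)$ if and only if $j$ and $k$ lie in the same block of $\mathcal P^*$. Thus $\lambda_j$ is identified exactly when $j$ lies in the block of the root.*

*(c) The choice probabilities on a further offer set $S$ are constant on $I(\theta)$ if and only if $d^*(\mathcal F\cup\{S\})=d^*(\mathcal F)$.*

*The number $d^*(\mathcal F)$ can be computed in deterministic polynomial time.*

The earlier conditions appear among these inequalities. For the one-block partition, (3) says that the trace graph is connected, which is the large-sample form of strong connectivity of the comparison graph. If no offer set meets two children of a nest $j$, then $\operatorname{rk}(\{j\})=0$, and (3) fails for the partition that splits off $j$.

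Example 2.1 violates a different inequality. It has $|V|=12$ and three colors of rank 4, so the partition into singletons has deficiency $10-9=1$.

All our results use a linear description of $I(\theta)$. For $w\in\mathbb R^V$, let $K(w)$ be the space of pairs $(y,t)\in\mathbb R^V\times\mathbb R^{\mathcal J}$ satisfying
$$y_A-y_B=t_j(w_A-w_B)\qquad\text{for every edge }AB\text{ of color }j.\tag{4}$$
Let $K_0(w)$ be the subspace where $y_{\{1\}}=0$ and $t_{\mathsf{root}}=0$. Since $K(w)$ contains $(\mathbf 1,\mathbf 0)$ and $(w,\mathbf 1)$, we have $\dim K_0(w)=\dim K(w)-2$.

**Lemma 3.3 (Linear Description)** *Let $w$ be the weights of $\theta\in\Theta$ on $V$. The linear map $L(y,t)=\big((y_{\{\ell\}})_\ell,(t_j\lambda_j)_j\big)$ is injective on $K_0(w)$, and*
$$I(\theta)=\Theta\cap\big(\theta+L\,K_0(w)\big).$$
*Hence $K_0(w)=\{0\}$ implies identification, and $\dim I(\theta)=\dim K_0(w)$ for interior $\theta$.*

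*Proof.* If $A=S\cap\mathcal N_k$, then $\psi(A,B)$ is the ratio of the probabilities of choosing in $B$ and in $A$ under $S$. Conversely, choice probabilities are products of values of $\psi$. So $\theta'\in I(\theta)$ exactly when $\theta'$ and $\theta$ give the same $\psi$ on all edges. By (2), this says that $y=w'-w$ and $t_j=\lambda_j'/\lambda_j-1$ satisfy (4), where $w'$ denotes the weights of $\theta'$. This proves one inclusion.

For the other, let $(y,t)\in K_0(w)$ and suppose $\theta'=\theta+L(y,t)\in\Theta$. The vector $u=w+y$ satisfies $e^{(u_B-u_A)/\lambda'_j}=\psi(A,B)$ on each edge. Summing over the parts of $A$ shows that $u$ obeys recursion (1) for $\theta'$. Hence $u=w'$ and $\theta'\in I(\theta)$.

Finally, if $L(y,t)=0$, then $t=0$ and $y$ vanishes on singletons, so (4) gives $y=0$. ■

Even when (3) holds, $K_0(w)$ may be nonzero at exceptional parameters. Detecting them is hard, as we prove in Appendix B.

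**Theorem 3.4 (Hardness of Excluding Exceptions)** *Deciding whether $\mathcal F$ identifies every $\theta\in\Theta$ is coNP-hard, even for trees of height two and offer sets of size at most four.*

## 4. Designing the Offer Sets

Call a nest *terminal* if all its children are leaves. A *withdrawal* is a set containing at most one product from each terminal nest and no other products. Our designs offer complements of withdrawals, so a no-purchase option attached to the root is always available.

Fix a withdrawal $X$ with one product from every terminal nest. For a nest $k$ and a withdrawal $R$, define the loss in weight
$$\alpha_k(R)=W(\mathcal N_k)-W(\mathcal N_k\setminus R).$$
Every nest contains a product of $X$, so $\alpha_k(X)>0$.

**Lemma 4.1 (A Local Criterion)** *Let $\mathcal R$ be a family of withdrawals containing $\varnothing$ and $X$, and let $\theta\in\Theta$. Suppose each node of $\mathcal J$ without a leaf child has two children $k,k'$ for which the vectors $(\alpha_k(R))_{R\in\mathcal R}$ and $(\alpha_{k'}(R))_{R\in\mathcal R}$ are linearly independent. Then $\{\mathcal N\setminus R:R\in\mathcal R\}$ identifies $\theta$.*

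### 4.1 Identifying Almost Every Parameter

Let $Y$ be a withdrawal disjoint from $X$ that also has one product from every terminal nest.

**Theorem 4.2 (Three Offer Sets Suffice)** *The offer sets $\mathcal N$, $\mathcal N\setminus X$, and $\mathcal N\setminus Y$ identify almost every $\theta\in\Theta$. The fewest offer sets that identify almost every $\theta$ is*

- *one, if $\mathsf T$ has no nest;*
- *two, if $\mathsf T$ has a nest and every non-leaf node has a leaf child;*
- *three, otherwise.*

Appendix C proves the lemma and the theorem. The largest tree in the experiments of Jagabathula et al. has 32,768 products and 4,680 nests. Three offer sets identify almost every parameter on it, while no two identify any interior parameter.

### 4.2 Identifying Every Parameter

The exceptions include natural cases. If the children of a nest remain equally attractive in every offer set that meets it, its dissimilarity parameter can be absorbed into the utilities. Let $s(\mathsf T)$ be the fewest offer sets that identify every $\theta\in\Theta$.

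**Theorem 4.3 (Identification Without Exceptions)**

*(a) For every tree with $n$ products and every integer $p\ge2$,*
$$s(\mathsf T)\le\min\big\{\operatorname{height}(\mathsf T)+1,\ \ 12p+1+\lceil\log n/\log p\rceil\big\}.$$

*(b) Suppose $H\ge2$ and every node at depth less than $H$ has exactly $r\ge2$ children. Then $s=s(\mathsf T)$ satisfies*
$$s!\ \ge\ \big(r/(r-1)\big)^{H-s}.$$

*(c) The maximum of $s(\mathsf T)$ over trees with $n$ products is $(1+o(1))\log n/\log\log n$.*

The proof is in Appendix D. The upper bound distinguishes two sibling nests by making them rank a *pair* of offer sets differently. Comparing one offer set with each member of a fixed chain handles about $\log\log n$ levels of a binary tree at once. The lower bound is a volume argument, in the spirit of the information bound for sorting.

The unidentified parameters constructed for (b) may satisfy equalities $\lambda_k=\lambda_{\mathsf{pa}(k)}$, as $\Theta$ permits. We do not claim (b) for the interior alone. By continuity, however, a family violating the bound admits pairs of interior parameters with arbitrarily close choice probabilities on $\mathcal F$ and a dissimilarity parameter differing by at least $1/4$.

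## 5. Conclusion and Future Research

Whether a collection of offer sets identifies almost every tree logit model can be decided before any sales are observed. When it does not, the trace graph shows which dissimilarity parameters and predictions remain determined.

Our results concern exact choice probabilities. The number of transactions needed for a given accuracy depends on the conditioning of (4), and its trade-off with the number of offer sets remains to be studied. A second question is how (3) changes when utilities are linear in product features.

## Appendix A: Proof of Theorem 3.2

We first compute $\dim K(w)$ for generic $w\in\mathbb R^V$, and then show that tree logit weights are generic in the required sense.

For a partition $\mathcal P$, let $K_{\mathcal P}(w)$ be the subspace of $K(w)$ on which $t$ has a common value $t_P$ on each block $P$. The equations with colors in $P$ then say that $y-t_Pw$ is constant along their edges. It suffices to impose them on a spanning forest $F_P$ of those edges.

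Thus $K_{\mathcal P}(w)$ is the kernel of a matrix $M_{\mathcal P}(w)$ with $\sum_P\operatorname{rk}(P)$ rows and $|V|+|\mathcal P|$ columns. For every $w$,
$$\dim K(w)\ \ge\ \dim K_{\mathcal P}(w)\ \ge\ 2+d(\mathcal P).\tag{5}$$
Call $w$ *regular* if each $M_{\mathcal P}(w)$ attains its maximum rank over $\mathbb R^V$.

The next lemma is a case of the formula of Lovász (1977); uniqueness of the coarsest optimal partition also appears in Raz and Wigderson (2019). A direct proof gives the interpretation of that partition that we need.

**Lemma A.1 (Dimension at Regular Weights)** *Let $w$ be regular. Put $j$ and $k$ in the same block of $\mathcal P^*$ when $t_j=t_k$ throughout $K(w)$. Then $\dim K(w)=2+d(\mathcal P^*)=2+d^*(\mathcal F)$, and every partition of maximum deficiency refines $\mathcal P^*$.*

*Proof.* We have $K(w)=K_{\mathcal P^*}(w)$. Write $M=M_{\mathcal P^*}$. We show that the rows of $M(w)$ are independent. A real vector space is not a finite union of proper subspaces, so we can fix $(y,t)\in K(w)$ whose values $t_P$ are pairwise distinct.

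Let $e_A$ denote a unit vector of $\mathbb R^V$. For each $P$, the vectors $e_A-e_B$ with $AB\in F_P$ are independent; let $U_P$ be their span. Dependencies among the rows of $M(w)$ correspond bijectively to tuples $\sigma_P\in U_P$ with
$$\sum_P\sigma_P=0,\qquad\langle\sigma_P,w\rangle=0\ \text{ for every }P.\tag{6}$$

Fix such a tuple and any $v\in\mathbb R^V$. By regularity, $M$ has constant rank near $w$, so the orthogonal projection onto its kernel is continuous there. Hence there are $(y^\epsilon,t^\epsilon)\in\ker M(w+\epsilon v)$ that tend to $(y,t)$ as $\epsilon\to0$. By (6),
$$0=\sum_P\big\langle\sigma_P,\ y^\epsilon-t_P^\epsilon(w+\epsilon v)\big\rangle=-\epsilon\sum_Pt_P^\epsilon\langle\sigma_P,v\rangle.$$
Divide by $\epsilon$ and let $\epsilon\to0$. Since $v$ is arbitrary, $\sum_Pt_P\sigma_P=0$.

The tuple $(t_P\sigma_P)_P$ therefore satisfies (6) as well. Repeating the argument gives $\sum_Pt_P^{\,i}\sigma_P=0$ for all $i\ge0$. The Vandermonde matrix of the distinct $t_P$ is invertible, so every $\sigma_P$ is zero.

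Thus $\dim K(w)=2+d(\mathcal P^*)$, and (5) shows that $\mathcal P^*$ has maximum deficiency. For any other maximizer $\mathcal P$, (5) forces $K_{\mathcal P}(w)=K(w)$, so $\mathcal P$ refines $\mathcal P^*$. ■

**Lemma A.2 (Tree Logit Weights Are Generic)** *Let $f$ be a nonzero polynomial in variables indexed by the nonempty subsets of $\mathcal N$, unchanged when the same constant is added to all variables. Then $f\big((W(A))_A\big)\ne0$ for almost every $\theta\in\Theta$.*

*Proof.* By the invariance, setting the variable of $\{1\}$ to zero leaves a nonzero polynomial $g$ in the other variables. The function $\theta\mapsto g(W)$ is real analytic on the connected domain given by $\mu_1=0$, $\lambda_{\mathsf{root}}=1$, and $\boldsymbol\lambda>0$. It suffices to show that it is not identically zero. Suppose it is.

Take $c_1=0$ and $c_2,\dots,c_n>0$, and write $c(A)=\sum_{\ell\in A}c_\ell$. The averages $c(A)/|A|$ for $A\ne\{1\}$ are distinct linear forms in $c_2,\dots,c_n$, so we may choose $c$ to make their values distinct. For $z>0$, set $\boldsymbol\lambda=\mathbf 1$ and $\mu_\ell=\log(1+c_\ell z)$. Then
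$$W(A)=\log\big(|A|+c(A)z\big).$$

For $A\ne\{1\}$, these functions of $z$ have distinct branch points $-|A|/c(A)$. Continue the identity $g(W)=0$ analytically along a loop in $\mathbb C$ based at $z=1$ that winds $m_A$ times around the branch point of $A$. This adds $2\pi\mathrm i\,m_A$ to $W(A)$, and the integers $m_A$ can be chosen independently. So $g$ vanishes on a Cartesian product of infinite sets, which forces $g=0$, a contradiction. ■

*Proof of Theorem 3.2.* Convexity and the lower bound follow from Lemma 3.3 and (5). For each $\mathcal P$, choose a largest minor of $M_{\mathcal P}(w)$ that is not identically zero. The product of these minors is a nonzero polynomial in differences of coordinates of $w$, and $w$ is regular wherever it is nonzero. By Lemma A.2, almost every $\theta$ is interior and has regular weights. Lemmas 3.3 and A.1 now give (a) and the assertion about $\mathcal P^*$.

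On $I(\theta)$ we have $\lambda'_j/\lambda'_k=(\lambda_j/\lambda_k)(1+t_j)/(1+t_k)$, where $(y,t)$ ranges over a neighborhood of zero in $K_0(w)$. This is constant exactly when $t_j=t_k$ on $K_0(w)$, or equivalently on $K(w)$. This proves (b).

The identified sets for $\mathcal F\cup\{S\}$ and $\mathcal F$ are nested, and each is the intersection of $\Theta$ with an affine space through an interior point. They coincide exactly when their dimensions agree. Applying (a) to both families proves (c).

Finally, $|V|\le n+|\mathcal F||\mathsf T|$, and $P\mapsto\operatorname{rk}(P)-1$ is submodular and easy to evaluate. The minimum over partitions of the sum of a submodular function on the blocks, known as its Dilworth truncation, is computable in polynomial time (Frank and Tardos 1988; see also Raz and Wigderson 2019, Theorem 1.6). ■

## Appendix B: Proof of Theorem 3.4

An instance of BETWEENNESS consists of a finite set $U$ and a nonempty list of triples $(u_1,u_2,u_3)$ of distinct elements. The question is whether some injective $z:U\to\mathbb R$ is strictly monotone, in either direction, along every triple. This problem is NP-complete (Opatrny 1979).

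Make the elements of $U$ leaf children of the root, with product 1 among them. For each triple $(u_1,u_2,u_3)$ and each pair $\{v_1,v_2\}\subseteq U$, attach to the root a nest $k$ with five new products $a_1,a_2,a_3,b_1,b_2$. Put $A_i=\{a_1,\dots,a_i\}$, and include the offer sets
$$\{u_i\}\cup A_i\ \ (i=1,2,3),\qquad\{v_i,b_i\}\ \ (i=1,2),\qquad\{b_1,b_2\}.$$

Consider (4) with $t_{\mathsf{root}}=0$, and write $z_u=y_{\{u\}}$ for $u\in U$. The root edges require $y_{A_i}=z_{u_i}$ and $y_{\{b_i\}}=z_{v_i}$. The edges of color $k$ form two components, one for the $a_i$ and one for the $b_i$, and $y-t_kw$ must be constant on each. Hence $(z,t)$ extends to a solution, necessarily unique, exactly when each nest satisfies
$$z_{u_{i+1}}-z_{u_i}=t_k\big(W(A_{i+1})-W(A_i)\big)\ \ (i=1,2),\qquad z_{v_2}-z_{v_1}=t_k(\mu_{b_2}-\mu_{b_1}).\tag{7}$$
The differences $W(A_{i+1})-W(A_i)$ are always positive.

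Suppose some $\theta$ is not identified. Lemma 3.3 gives a nonzero $(y,t)\in K_0(w)$. If $z$ were constant, (7) would give $t=0$ and then $y=0$. So $z_{v_1}\ne z_{v_2}$ for some pair. Every nest built from this pair has $t_k\ne0$, and (7) makes $z$ strictly monotone along every triple. A small perturbation makes $z$ injective.

Conversely, suppose $z$ solves the instance, and shift it so that $z_1=0$. For each nest, set $\lambda_k=1/2$ and let $t_k=\pm1$ be the sign of $z_{u_2}-z_{u_1}$. As $\mu_{a_{i+1}}$ ranges over $\mathbb R$, the difference $W(A_{i+1})-W(A_i)$ ranges over $(0,\infty)$. We can therefore choose $\mu_{a_2}$, $\mu_{a_3}$, and $\mu_{b_2}$ in turn to satisfy (7), with all other utilities zero. The resulting $\theta$ is interior and has $K_0(w)\ne\{0\}$, so it is not identified. ■

## Appendix C: Proofs of Lemma 4.1 and Theorem 4.2

### C.1 Proof of Lemma 4.1

Let $(y,t)\in K_0(w)$. We show by induction from the leaves that $t$ is constant on the non-leaf nodes of each $\mathsf T_j$. This is trivial if all children of $j$ are leaves.

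Otherwise, each $R\in\mathcal R$ contains no leaf child of $j$, and $\mathcal N_j\setminus R$ meets every child. Put $h=y-t_jw$. By (4) for color $j$, the number
$$\beta(R)=h_{\mathcal N_k}-h_{\mathcal N_k\setminus R}$$
is the same for every child $k$ of $j$.

Let $k$ be a non-leaf child. By induction, $y-t_kw$ is constant along edges with colors in $\mathsf T_k$. Such edges connect both $\mathcal N_k$ and $\mathcal N_k\setminus R$ to any singleton in $\mathcal N_k\setminus R$. Hence
$$\beta(R)=(t_k-t_j)\,\alpha_k(R).$$

If $j$ has a leaf child, evaluating $\beta$ at that child gives $\beta=0$. If not, $\beta$ is a multiple of each of two independent vectors, so again $\beta=0$. Since $\alpha_k(X)>0$, we obtain $t_k=t_j$ for every non-leaf child $k$.

Thus $t\equiv t_{\mathsf{root}}=0$. The trace graph is connected because $\mathcal N$ is offered, so $y\equiv y_{\{1\}}=0$. Lemma 3.3 completes the proof. ■

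### C.2 Proof of Theorem 4.2

*Sufficiency.* For sibling nests $k,k'$, the determinant
$$\alpha_k(X)\alpha_{k'}(Y)-\alpha_k(Y)\alpha_{k'}(X)$$
is a nonzero polynomial in differences of the weights of six distinct sets. It is nonzero almost everywhere by Lemma A.2, so Lemma 4.1 applies with $\mathcal R=\{\varnothing,X,Y\}$. If every non-leaf node has a leaf child, it applies with $\mathcal R=\{\varnothing,X\}$. If there is no nest, then $X=\varnothing$ and one offer set remains.

*Necessity.* Let $\mathcal F=\{S_1,S_2\}$ and let $\theta$ be interior. A solution of (4) with nonconstant $t$ gives $\dim K(w)\ge3$ and rules out identification. We use the following observation about a nest $k$. Edges with colors in $\mathsf T_k$ have both ends contained in $\mathcal N_k$. If any other edge has an end contained in $\mathcal N_k$, that end is $S_1\cap\mathcal N_k$ or $S_2\cap\mathcal N_k$.

*Case 1: For some nest $k$, the nonempty sets among $S_1\cap\mathcal N_k$ and $S_2\cap\mathcal N_k$ have a common weight $c$.* Set $t=1$ on $\mathsf T_k$ and $y_A=w_A-c$ for $A\subseteq\mathcal N_k$. Set all other coordinates to zero. By the observation, this solves (4). Taking $S_1=S_2$ shows that one offer set never suffices when there is a nest.

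*Case 2: For every nest $k$, the two sets are nonempty and have different weights.* Let $\phi_k:\mathbb R\to\mathbb R$ be the affine function with $\phi_k(W(S_i\cap\mathcal N_k))=i$ for $i=1,2$. Suppose $j\in\mathcal J$ has no leaf child, and define $(y,t)$ as follows.

- For each child $k$ of $j$, set $y_A=\phi_k(w_A)$ for $A\subseteq\mathcal N_k$, and let $t$ equal the slope of $\phi_k$ on $\mathsf T_k$.
- Set $t_j=0$ and $y_{S_i\cap\mathcal N_j}=i$ for $i=1,2$.
- If $j$ is not the root, set $y_A=\phi_j(w_A)$ on the remaining vertices, and let $t$ equal the slope of $\phi_j$ outside $\mathsf T_j$.

The observation again verifies (4). The slopes are nonzero and $t_j=0$, so $t$ is not constant. Hence two offer sets never suffice when such a node $j$ exists. ■

## Appendix D: Proof of Theorem 4.3

### D.1 The Upper Bound

Write $X_k=X\cap\mathcal N_k$. A pair $(R,R')$ of subsets of $X$ *separates* the nests $k,k'$ if
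$$R\cap X_k\subseteq R'\cap X_k\qquad\text{and}\qquad R\cap X_{k'}\supseteq R'\cap X_{k'},$$
with at least one inclusion strict. Strict monotonicity of $W$ then gives, for every $\theta$,
$$\alpha_k(R')-\alpha_k(R)\ \ge\ 0\ \ge\ \alpha_{k'}(R')-\alpha_{k'}(R),$$
with at least one inequality strict. So neither of $\alpha_k,\alpha_{k'}$ is a positive multiple of the other. Both are positive at $X$, so they are linearly independent on any family containing $X,R,R'$.

Order the children of each node. By Lemma 4.1, it suffices to include $\varnothing$ and $X$ and to separate the first two children $k,k'$ of every $j\in\mathcal J$ without a leaf child.

Such nodes have depth at most $\operatorname{height}(\mathsf T)-2$. For each depth, take the union of the sets $X_k$ over the first children of such nodes at that depth. Paired with $\varnothing$, it separates their first two children. This proves the first bound in (a).

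For the second bound, number the elements of $X$ as $0,1,2,\dots$ from left to right. For each node $j$ as above, $X_k$ and $X_{k'}$ are adjacent intervals; let $U_j$ be their union. Any two of the intervals $U_j$ are nested or disjoint. Put $b=3p$ and $g_i=bp^i$. Besides $\varnothing$, use the following withdrawals.

1. The residue classes $D_c=\{x\in X:x\equiv c\pmod{3b}\}$, for $0\le c<3b$.
2. The chain $C_c=\{x\in X:(x\bmod b)\le c\}$, for $0\le c<b$. Note that $C_{b-1}=X$.
3. One set $R_i$ for each $0\le i<\lceil\log n/\log p\rceil$. Take the maximal intervals among the $U_j$ of length at most $bg_i$, which are disjoint. Cut each from the left into blocks of length $g_i$, the last possibly shorter, and number its blocks $0,1,\dots$. Let $R_i$ agree with $C_c$ on every block numbered $c$, and contain nothing else.

There are at most $12p+1+\lceil\log n/\log p\rceil$ sets in all.

If $|U_j|\le3b$, some $D_c$ meets $U_j$ in a single point of $X_k$, so $(\varnothing,D_c)$ separates $k,k'$.

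Otherwise $3g_i<|U_j|\le3g_{i+1}=bg_i$ for some $i$ in the stated range. Then $U_j$ lies in one of the maximal intervals used for $R_i$. Let $c$ be the number of the block containing the last point of $X_k$. Block numbers are at most $c$ on $X_k$ and at least $c$ on $X_{k'}$. Hence $R_i\subseteq C_c$ on $X_k$ and $R_i\supseteq C_c$ on $X_{k'}$.

Since $|U_j|>3g_i$, the interval $U_j$ contains two full blocks, and one of them has a number other than $c$. That block contains every residue modulo $b$, so $R_i$ and $C_c$ differ on it. Thus $(R_i,C_c)$ separates $k,k'$, which proves (a). ■

### D.2 The Lower Bound

Let $\mathcal F=\{S_1,\dots,S_s\}$ identify every parameter on a tree as in (b). Let $\pi_\ell\in\{0,1\}^s$ record which offer sets contain product $\ell$. For each node $k$, define the polytope
$$\Pi_k=\operatorname{conv}\{\pi_\ell:\ell\in\mathcal N_k\}.$$

**Lemma D.1 (Siblings Cannot Be Balanced)** *If $j$ has depth less than $H$, no point lies in the relative interior of $\Pi_k$ for all children $k$ of $j$.*

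*Proof.* Suppose $z$ is such a point. A relative interior point of the convex hull of finitely many points is a convex combination of them with positive coefficients. So there are $x_\ell>0$, for $\ell\in\mathcal N_j$, with
$$\sum_{\ell\in S_i\cap\mathcal N_k}x_\ell=z_i\qquad\text{for every }i\text{ and every child }k\text{ of }j.$$
Let $\kappa\in[1/2,1]$.

If $j$ is the root, give every nest the dissimilarity parameter $\kappa$, and set $\mu_\ell=\kappa\log x_\ell$. Under $S_i$, all $r$ children have weight $\kappa\log z_i$. Product $\ell\in S_i$ is therefore chosen with probability $x_\ell/(rz_i)$, whatever $\kappa$ is. A nest exists because $H\ge2$.

If $j$ is a nest, set $\lambda_j=\kappa$, $\lambda=1/2$ strictly below $j$, and $\lambda=1$ outside $\mathsf T_j$. Set $\mu_\ell=\frac12\log x_\ell-\kappa\log r$ on $\mathcal N_j$ and $\mu_\ell=0$ elsewhere. If $z_i=0$, then $S_i$ misses $\mathcal N_j$. Otherwise each child of $j$ has weight $\frac12\log z_i-\kappa\log r$, and $j$ has weight $\frac12\log z_i$. The choice at $j$ is uniform, and no other step of the choice depends on $\kappa$.

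In both cases, shifting the utilities to make $\mu_1=0$ gives distinct parameters in $\Theta$ with the same choice probabilities on $\mathcal F$, a contradiction. ■

*Proof of (b).* For a polytope $\Pi$ with integer vertices, let $\nu(\Pi)$ be $(\dim\Pi)!$ times its volume, measured relative to the integer lattice in its affine hull. This normalized volume is a positive integer, and it equals 1 for a point.

It is also monotone under inclusion. This is clear in equal dimensions. If $\Pi'\subseteq\Pi$ has smaller dimension, form the pyramid over $\Pi'$ whose apex is a vertex of $\Pi$ outside the affine hull of $\Pi'$. This multiplies $\nu$ by the lattice height of the apex, a positive integer. Repeat until the dimensions agree. In particular, $\nu(\Pi_{\mathsf{root}})\le\nu([0,1]^s)=s!$.

Put $\rho=r/(r-1)$ and $\Phi_j=\rho^{\dim\Pi_j}\,\nu(\Pi_j)$. We claim that every node $j$ of depth less than $H$ has a child $k$ with $\Phi_k\le\Phi_j/\rho$.

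If some child has $\dim\Pi_k<\dim\Pi_j$, this follows from monotonicity. Otherwise all $r$ polytopes have the same affine hull as $\Pi_j$. By Lemma D.1, almost every point of $\Pi_j$ lies in at most $r-1$ of them. Hence $\sum_k\nu(\Pi_k)\le(r-1)\nu(\Pi_j)$, and the child of least volume proves the claim.

Following such children for $H$ steps gives
$$1\ \le\ \rho^{-H}\Phi_{\mathsf{root}}\ \le\ \rho^{\,s-H}\,s!.\qquad■$$

*Proof of (c).* Take $p=\lceil\log n/(\log\log n)^2\rceil$ in (a). Then $12p=o(\log n/\log\log n)$ and $\log p=(1-o(1))\log\log n$, which gives the upper bound.

For the lower bound, take the perfect binary tree of height $H=\lfloor\log_2n\rfloor$. If $n>2^H$, replace one leaf by a nest of $n-2^H+1$ products. Part (b) gives $(2s)^s\ge2^ss!\ge2^H>n/2$, so $s\ge(1-o(1))\log n/\log\log n$. ■
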